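# Approximate Message Passing for the LASSO Can Fail to Converge: The Limit Law of the Number of Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Message Passing (AMP) approaches the LASSO solution for Gaussian designs when the dimension tends to infinity before the number of iterations. Whether it converges when run indefinitely on one large instance has remained open. In this paper, we answer the question negatively for AMP with state evolution thresholds. We show that the number of fixed points with penalty bounded away from zero has an explicit limit law, with positive mass at every nonnegative integer. In particular, with probability bounded away from zero there is no such fixed point, and AMP does not converge to a LASSO solution with such a penalty from any initialization.

## I. Introduction

A basic problem in high-dimensional learning is to estimate $x_0\in\mathbb R^N$ from
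$$y=Ax_0+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),$$
where $A\in\mathbb R^{n\times N}$ has columns $a_j$ and i.i.d. $\mathcal N(0,1/n)$ entries, independent of $w$. The LASSO [1] is
$$x(\lambda)=\arg\min_x\{\tfrac12\|y-Ax\|^2+\lambda\|x\|_1\}.$$
We write $r(\lambda)=y-Ax(\lambda)$ and $k(\lambda)=\|x(\lambda)\|_0$. The AMP algorithm [2] for this problem is
$$x^{t+1}=\mathrm{soft}(x^t+A^Tz^t,\theta_t),\qquad z^t=y-Ax^t+\frac{\|x^t\|_0}{n}z^{t-1},\tag{1}$$
where $\mathrm{soft}(x,\theta)=\mathrm{sign}(x)(|x|-\theta)_+$.

The thresholds come from state evolution. Let $n/N=\delta$, let $X_0$ follow the limiting empirical law of $x_0$, and let $Z$ be an independent standard Gaussian, with density $\phi$. For each $\lambda>0$, the system
$$\begin{gathered}\tau^2=\sigma^2+\delta^{-1}\mathbb E[(\mathrm{soft}(X_0+\tau Z,\alpha\tau)-X_0)^2],\\ b=\delta^{-1}\mathbb P(|X_0+\tau Z|>\alpha\tau),\qquad \lambda=\alpha\tau(1-b)\end{gathered}\tag{2}$$
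has a unique solution with $\alpha,\tau>0$ [3, Prop. 3.1]. Put $\vartheta=\alpha\tau$ and $\beta=\tau(1-b)$. For a target penalty $\lambda_*$, the standard thresholds are deterministic and converge to $\theta=\vartheta(\lambda_*)$.

With these thresholds, Bayati and Montanari [4] proved
$$\lim_{t\to\infty}\lim_{n\to\infty}n^{-1}\|x^t-x(\lambda_*)\|^2=0 .$$
In this order of limits, thresholds and penalties correspond one-to-one [4], [5], and the support size is monotone in the penalty [6]. Finite-sample analyses follow AMP for a growing number of iterations [7], [8]. At fixed dimension, local stability is known [9], [10]. Ma, Kang, Silverstein and Baron [10] point out that the behavior of the iterates as $t\to\infty$ has not been characterized. Table I summarizes these results.

| Regime | Result |
|---|---|
| $n\to\infty$, then $t\to\infty$ | convergence to the LASSO [4] |
| $t=o(\log n/\log\log n)$ | concentration around state evolution [7] |
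| $t\lesssim n/\log^4n$ | Gaussian approximation, data-driven thresholds [8] |
| fixed $n$, near a fixed point | local stability [9], [10] |
| $t\to\infty$ at large fixed $n$ | non-vanishing probability of failure (this paper) |

*Table I: Theoretical analysis of AMP in different regimes.*

In this paper, we count the fixed points of (1) as the solutions of a scalar calibration equation along the LASSO path. Feng and Selesnick [11] used such an equation to study non-uniqueness for soft-thresholding with a median threshold. Their calibration curve is continuous. The curve of AMP has jumps, so it can miss a level altogether. Our contributions are the following.

1. We prove that, at scale $1/n$, variables enter and leave the LASSO support according to two independent Poisson processes with explicit rates (Theorem 1).
2. We determine the limit law of the number of fixed points for every $\lambda_*>0$ (Theorem 2).
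3. We deduce that, with probability bounded away from zero, AMP converges to no LASSO solution with penalty bounded away from zero. For $\delta>1$, it then does not converge at all (Theorem 3).

Throughout, $\delta,\sigma>0$ are fixed, and $x_0$ is deterministic with uniformly bounded entries. We also fix an arbitrary cutoff $\lambda_0\in(0,\lambda_*)$. Constants $c,C$ depend only on these parameters. Primes denote derivatives in $\lambda$, and state evolution quantities are evaluated at $\lambda_*$ unless treated as functions.

## II. Property of the LASSO Path

We first describe the path at the macroscopic scale, and then at the scale of individual knots.

### A. Macroscopic Behavior

**Lemma 1.** *The solution of (2) is smooth in $\lambda$, with $\alpha',\beta',\vartheta'>0$. It depends continuously on the law of $X_0$ on a fixed bounded interval, locally uniformly in $\lambda$.*

*Proof.* For $s=\pm1$ let $\zeta_s=\alpha-sX_0/\tau$, and define
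$$f=\frac1\delta\sum_s\mathbb E\phi(\zeta_s),\qquad g=\frac1{\delta\tau}\sum_s\mathbb E[sX_0\phi(\zeta_s)]\ge0,\qquad h=\alpha(f-\alpha b),$$
$$e=\tau^{-2}\big(\sigma^2+\delta^{-1}\mathbb E[X_0^2;\,|X_0+\tau Z|\le\alpha\tau]\big)>0 .$$
Divide the first equation of (2) by $\tau^2$ and write it as $\Psi(\alpha,\tau)=1$. Gaussian integration gives
$$\Psi=e+b-h-g,\quad \tau\partial_\tau\Psi=-2e,\quad \alpha\partial_\alpha\Psi=-2h,\quad \tau\partial_\tau b=-g,\quad \alpha\partial_\alpha b=-\alpha f .$$
Along $\Psi=1$ we therefore have $d\log\tau/d\log\alpha=-h/e$, and
$$\frac{d\log\vartheta}{d\log\alpha}=\frac{1-b+g}{e}>0,\qquad \frac{d\log\beta}{d\log\alpha}=\frac{\alpha^2b+h^2/e}{1-b}>0 .$$
Since $\lambda=\alpha\beta$, also $d\lambda/d\alpha>0$. The implicit function theorem and uniqueness give the claims. ∎

Let $\Lambda=[\lambda_0/2,2\theta]$. Miolane and Montanari [3, Thm. 3.2, Cor. 4.1] show that, on $\Lambda$ or any other compact subset of $(0,\infty)$,
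$$\sup_{\lambda}\Big(|k(\lambda)/n-b(\lambda)|+\big|\|r(\lambda)\|^2/n-\beta(\lambda)^2\big|\Big)\to0\quad\text{in probability}.\tag{3}$$
They use the empirical law of $x_0$, which Lemma 1 lets us replace by its limit.

Almost surely, the path is unique, continuous and piecewise affine with finitely many knots [12]. On a piece with support $S$,
$$r=Py+\lambda d,\qquad d=A_S(A_S^TA_S)^{-1}\mathrm{sign}(x_S),$$
where $P$ projects onto the orthogonal complement of the range of $A_S$. Hence
$$r'=d,\qquad\langle r,d\rangle=\lambda\|d\|^2,\qquad\lambda\|d\|\le\|r\|\le\|y\|.\tag{4}$$
The map $y\mapsto r$ is 1-Lipschitz with Jacobian $P$ [13]. The second order Stein identity [14] thus gives
$$\mathbb E\big(\langle w,r\rangle-\sigma^2(n-k)\big)^2=\sigma^2\mathbb E\|r\|^2+\sigma^4\mathbb E\,\mathrm{tr}P^2\le Cn.\tag{5}$$

Choose $\eta>0$ with $\max_\Lambda b<1-3\eta$, and put
$$\underline\sigma(A)=\min\{\|Ah\|:\|h\|=1,\ \|h\|_0\le(1-\eta)n\}.$$
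Let $\mathcal G$ be the event
$$\|A\|\le C,\quad\max_j\|a_j\|\le2,\quad\|w\|\le2\sigma\sqrt n,\quad\underline\sigma(A)\ge c,\quad\sup_\Lambda|k/n-b|\le\kappa_n^2 .$$
Here $\kappa_n\to0$ so slowly that $\sqrt n\,\kappa_n\to\infty$ and the last condition has probability tending to one. A net argument gives
$$\mathbb P(\underline\sigma(A)<c,\ \|A\|\le C)\le2^N(C'/c)^{(1-\eta)n}(C'c)^n,$$
which vanishes for small $c$. Thus $\mathbb P(\mathcal G)\to1$.

### B. Crossing Condition

We locate knots by deleting a column and applying Rice's formula. This device was used in [15, App. J.3] to bound the expected length of the path.

**Definition 1.** *For a set $J$ of at most two indices, a superscript $-J$ refers to the LASSO with the same $y$ and with the columns in $J$ deleted. Let $\mathcal F_J$ be generated by $y$ and the remaining columns, and put*
$$w^{-J}=w+A_Jx_{0,J},\qquad\xi_j(\lambda)=a_j^Tr^{-j}(\lambda).$$
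*A crossing of $j$ is a penalty $\lambda>0$ with $|\xi_j(\lambda)|=\lambda$. The margin of a variable $i$ is $|x_i|$ if it is active, and $\lambda-|a_i^Tr|$ otherwise.*

By the optimality conditions and uniqueness,
$$x_J(\lambda)=0\iff|a_j^Tr^{-J}(\lambda)|\le\lambda\ \text{ for all }j\in J,\tag{6}$$
and in that case the full and reduced solutions agree.

The vector $w^{-J}$ is $\mathcal F_J$-measurable. Given $\mathcal F_J$, the matrix $A_J$ is Gaussian with independent rows. Its mean and row covariance are
$$\frac{w^{-J}x_{0,J}^T}{n\sigma^2+\|x_{0,J}\|^2},\qquad\frac1n\Big(I-\frac{x_{0,J}x_{0,J}^T}{n\sigma^2+\|x_{0,J}\|^2}\Big).\tag{7}$$

In particular, $\xi_j(\lambda)$ has a conditional density. Almost surely, the crossings of $j$ are therefore finite in number, have nonzero slope, and avoid any prescribed penalty and all knots of the reduced path. A common crossing of $i$ and $j$ would solve $|a_i^Tr^{-J}|=|a_j^Tr^{-J}|=\lambda$ with $J=\{i,j\}$, which also has probability zero. Thus each knot is a crossing of exactly one variable.

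Fix $j$, a sign $s$, and $\lambda\in\Lambda$. Let $f_j$ be the density of $\xi_j(\lambda)$ at $s\lambda$ given $\mathcal F_j$, and put
$$D_j=s\,a_j^Td^{-j}-1,\qquad\Gamma_j=1+|a_j^Td^{-j}|+|a_j^TP^{-j}w^{-j}| .$$
At a crossing, $k$ jumps by $\mathrm{sign}(D_j)$ as $\lambda$ increases. Let $\mathbb Q$ be the law under which $\mathcal F_j$ keeps its distribution, while $a_j$ is drawn conditionally on $\mathcal F_j$ and $\xi_j(\lambda)=s\lambda$.

**Lemma 2.** *For an interval $I\subset\Lambda$ and a measurable weight $W=W(A,y,\lambda)\ge0$,*
$$\mathbb E\sum_{\lambda\in I:\ \xi_j(\lambda)=s\lambda}W=\int_I\mathbb E_{\mathbb Q}[f_j|D_j|W]\,d\lambda.\tag{8}$$
*Moreover, $\mathbb E_{\mathbb Q}[f_j^2\Gamma_j^6]\le C$, and the unconditional density of $\xi_j(\lambda)$ is at most $C$ outside $[-\lambda_0/4,\lambda_0/4]$.*

*Proof.* Condition on $\mathcal F_j$. On each piece of the reduced path, the crossing is a function of $a_j$ with gradient $-s\,r^{-j}/D_j$. The coarea formula gives (8).

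Let $R=1+(\|y\|+\|w^{-j}\|)/\sqrt n$, which has bounded moments of all orders. By (7), $a_j$ is conditionally $\mathcal N(\bar a,\varsigma^2I)$, with $n\varsigma^2\to1$ and $\|\bar a\|\le CR/\sqrt n$. Under $\mathbb Q$,
$$a_j=\bar a+\varsigma z\frac{r^{-j}}{\|r^{-j}\|}+\varsigma g,\qquad z=\frac{s\lambda-\bar a^Tr^{-j}}{\varsigma\|r^{-j}\|},\tag{9}$$
where $g$ is standard Gaussian on $(r^{-j})^\perp$. Since $\lambda/(\varsigma\|r^{-j}\|)\le|z|+CR$,
$$f_j=\frac{\phi(z)}{\varsigma\|r^{-j}\|}\le C(|z|+R)\phi(z).$$
The same bound holds at any point of magnitude at least $\lambda_0/4$. By (4) and (9), the conditional moments of $\Gamma_j$ are bounded by polynomials in $R$ and $|z|$. The factor $\phi(z)$ absorbs the powers of $z$. ∎

For deterministic $\lambda_n\to\lambda_*$ and fixed $T$, we call $[\lambda_n,\lambda_n+\theta T/n]$ a *window*. The statements below hold along every such sequence and every sequence of indices. They are therefore uniform over indices and over any shrinking neighborhood of $\lambda_*$.

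**Lemma 3.** *The following hold for the full problem and for the reduced problems with $|J|\le2$.*

*(a) At $\lambda_n$, in probability,*
$$\frac{\|r\|^2}n\to\beta^2,\quad\frac{\langle w,r\rangle}n\to\sigma^2(1-b),\quad\frac{\|d\|^2}n\to\frac{\beta\beta'}{\lambda_*},\quad\frac{\langle w,d\rangle}n\to-\sigma^2b'.$$

*(b) The total variation of $d$ over the window is $O_P(1)$.*

*(c) With probability tending to one, $k(\lambda_n)\le(1-3\eta)n$ and all margins at $\lambda_n$ exceed $n^{-5/4}$.*

*Proof.* Consider the full problem first. The first two limits follow from (3) and (5).

At a crossing of $j$, let $h=P^{-j}a_j$. The derivative $d$ equals $d^{-j}$ on the inactive side and $d^{-j}-sD_jh/\|h\|^2$ on the active side. On $\mathcal G$ we have $\|h\|\ge c$. Also,
$$h\perp d^{-j},\qquad\langle w,h\rangle=a_j^TP^{-j}w^{-j}-x_{0,j}\|h\|^2 .$$
Thus the jumps of $d$, $\|d\|^2$ and $\langle w,d\rangle$ are at most $C\Gamma_j^2$. By Lemma 2, their expected total variations over an interval $I$, restricted to $\mathcal G$, are at most $Cn|I|$. This proves (b).

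It also shows that $\|d\|^2/n$ and $\langle w,d\rangle/n$ at $\lambda_n$ are within $O(\epsilon)$, in $L^1(\mathcal G)$, of their averages over $[\lambda_*,\lambda_*+\epsilon]$. Now integrate $(\|r\|^2)'=2\lambda\|d\|^2$ and $\langle w,r\rangle'=\langle w,d\rangle$ over this interval. Apply (3) and (5) at its endpoints, and let $\epsilon\to0$. This completes (a).

For (c), the density bound shows that, with probability $1-O(n^{-1/4})$,
$$\big||\xi_i(\lambda_n)|-\lambda_n\big|>4n^{-5/4}\quad\text{for all }i.$$
This handles inactive variables. If $i$ is active, then $r$ is the residual of the problem without column $i$ for the data $y-a_ix_i$. The Lipschitz property gives $|\xi_i|-\lambda_n\le\|a_i\|^2|x_i|\le4|x_i|$ on $\mathcal G$, as required.

For the reduced problems, let $\mathcal I_J$ be the event that $J$ is inactive throughout the window. By (4), $r^{-J}$ varies by $O_P(n^{-1/2})$ over the window. By (6) and (7), we then have $\mathbb P(\mathcal I_J\mid\mathcal F_J)\ge c$ whenever $\|y\|+\|w^{-J}\|\le C\sqrt n$. Hence, for $B\in\mathcal F_J$,
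$$\mathbb P(B)\le c^{-1}\mathbb P(B\cap\mathcal I_J)+o(1).$$
On $\mathcal I_J$ the two paths agree over the window, and $\|w^{-J}-w\|=O_P(1)$. All three assertions therefore transfer. ∎

### C. Poisson Behavior of the Knots

Regard $\zeta_s(x)=\alpha-sx/\tau$ as a function of $\lambda$. With $(\cdot)_\pm$ denoting positive and negative parts, define
$$\omega=\sqrt{\frac{\alpha'\beta'}{\alpha\beta}},\qquad\rho_\pm(x)=\sum_{s=\pm1}\phi(\zeta_s(x))\,\mathbb E(\omega Z-\zeta_s'(x))_\pm,\qquad\nu_\pm=\frac\theta\delta\,\mathbb E\rho_\pm(X_0).\tag{10}$$
Lemma 1 gives $\omega>0$, so both rates $\nu_\pm$ are positive. Differentiating the definition of $b$ gives $\nu_+-\nu_-=\theta b'$. Differentiating $\lambda=\vartheta(1-b)$ then gives
$$\mu:=1+\nu_+-\nu_-=(1-b)\vartheta'>0.\tag{11}$$

**Theorem 1.** *Let $\Pi_\pm$ be the set of $u\in[0,T]$ at which $k(\lambda_n+\theta u/n)$ jumps by $\pm1$. Then $(\Pi_+,\Pi_-)$ converges in distribution to a pair of independent Poisson processes with rates $\nu_+$ and $\nu_-$. The expected numbers of points converge as well.*

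*Proof.* We verify the identity behind the Chen–Stein method [16]. Fix a finite partition of $[0,T]$ into intervals $I_l$. Let $N_{l,+}$ count the variables that are inactive at the left end of $I_l$ and active at its right end, and let $N_{l,-}$ count the reverse changes. Collect these counts in $\mathbf N$.

*Step 1: Rates.* By (4), (7) and Lemma 3(a), the conditional law of $(\xi_j,\xi_j')$ is Gaussian with mean and covariance, up to $o_P(1)$,
$$x_{0,j}\begin{pmatrix}1-b\\-b'\end{pmatrix},\qquad\begin{pmatrix}\beta^2&\beta\beta'\\\beta\beta'&\beta\beta'/\lambda_*\end{pmatrix}.$$
Write $\zeta_s=\zeta_s(x_{0,j})$, so that $\beta\zeta_s=\lambda-s(1-b)x_{0,j}$. Then $f_j=\phi(\zeta_s)/\beta+o_P(1)$. Under $\mathbb Q$, the conditional mean and variance of $D_j$ are asymptotically
$$-sb'x_{0,j}+\beta'\zeta_s-1=-\beta\zeta_s',\qquad\beta\beta'/\lambda_*-(\beta')^2=\beta^2\omega^2.$$
Lemma 2 supplies uniform integrability, so
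$$\sum_sf_j\,\mathbb E_{\mathbb Q}[(D_j)_\pm\mid\mathcal F_j]-\rho_\pm(x_{0,j})\to0\quad\text{in }L^1.\tag{12}$$

*Step 2: A crossing does not disturb other variables.* Work under $\mathbb Q$. In (9) we have $z=O_P(1)$. Thus, for $\mathcal F_j$-measurable $h$, the variable $a_j^Th$ is conditionally Gaussian with mean and standard deviation $O_P(n^{-1/2})\|h\|$, uniformly in $h$.

Apply this to the jumps of $d^{-j}$. By Lemma 3(b), the total variation of $\xi_j'$ over the window is $o_P(1)$. The slope $D_j$ is asymptotically a nondegenerate Gaussian. Therefore $s\xi_j(\lambda)-\lambda$ is $O_P(1/n)$ on the window and, with probability tending to one, strictly monotone. In that case $j$ crosses only once.

Consider a partition point $\lambda$ at which $j$ is active. Let $S$ and $P$ belong to the reduced solution there. Define the candidate
$$x_j=\frac{\xi_j(\lambda)-s\lambda}{\|Pa_j\|^2},\qquad x_S=x_S^{-j}-x_j(A_S^TA_S)^{-1}A_S^Ta_j.$$
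Its residual is $r^{-j}-x_jPa_j$, and it satisfies the optimality equations on $S\cup\{j\}$. Lemma 3(c) and (9) give $\|Pa_j\|^2\ge\eta$ with probability tending to one, so $x_j=O_P(1/n)$.

Every other margin changes by at most $|x_j|\,|a_j^Th|$, where $h$ is a column of $A_S(A_S^TA_S)^{-1}$ or a vector $Pa_i$. These are $O(n)$ vectors, all $\mathcal F_j$-measurable, with maximum norm $O_P(1)$. The largest change is therefore $O_P(n^{-3/2}\sqrt{\log n})$. By Lemma 3(c), the candidate is the full solution with probability tending to one.

Consequently, at a crossing of type $\pm$ in $I_l$, we have $\mathbf N=\mathbf N^{-j}+\mathbf 1_{l,\pm}$ outside an event of vanishing $\mathbb Q$-probability. By Lemma 2 and Cauchy–Schwarz, the expected number of exceptional crossings is $o(1)$. In particular,
$$\mathbb E\big|N_{l,\pm}-\#(\Pi_\pm\cap I_l)\big|\to0.\tag{13}$$
For bounded $F$, equations (8) and (12) now give
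$$\mathbb E[N_{l,\pm}F(\mathbf N)]=\frac{\theta|I_l|}n\sum_j\rho_\pm(x_{0,j})\,\mathbb EF(\mathbf N^{-j}+\mathbf 1_{l,\pm})+o(1).\tag{14}$$

*Step 3: Restoring the deleted column.* Let $\pi_j=\mathbb P(|x_{0,j}+\tau Z|\le\theta)\ge c$. By (6), (7) and Lemma 3(a),
$$\mathbb P(\mathcal I_j\mid\mathcal F_j)=\pi_j+o_P(1),\qquad\mathbb P(\mathcal I_i\cap\mathcal I_j)=\pi_i\pi_j+o(1)\quad(i\ne j).$$
Since $\mathbf N^{-j}=\mathbf N$ on $\mathcal I_j$, the first relation gives
$$\mathbb EF(\mathbf N^{-j}+\mathbf 1_{l,\pm})=\pi_j^{-1}\mathbb E[1_{\mathcal I_j}F(\mathbf N+\mathbf 1_{l,\pm})]+o(1).$$
The second shows that $(\theta/n)\sum_j\rho_\pm(x_{0,j})1_{\mathcal I_j}/\pi_j\to\nu_\pm$ in $L^2$. Hence (14) becomes
$$\mathbb E[N_{l,\pm}F(\mathbf N)]=\nu_\pm|I_l|\,\mathbb EF(\mathbf N+\mathbf 1_{l,\pm})+o(1).$$

Taking $F=1$ gives convergence of the means, and tightness. Taking indicators of single points shows that every subsequential limit satisfies the recursion that defines independent Poisson variables with means $\nu_\pm|I_l|$. The partition was arbitrary, so (13) finishes the proof. ∎

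**Remark 1.** Convergence in law together with convergence of the means makes the number of knots in a window uniformly integrable. Poisson structure in the same proportional regime is also the subject of a recent preprint on selective inference [17]. We use no result from it.

## III. Property of the Fixed Points

Theorem 1 describes the path near a deterministic penalty, while the fixed points sit at a random one. We bridge the two by averaging over a small range of thresholds.

### A. Fixed Point Condition

Where $k(\lambda)<n$, define the calibration curve
$$\Theta(\lambda)=\frac{\lambda}{1-k(\lambda)/n}.$$
The following is essentially [4, Lemma 1.2].

**Lemma 4.** *The fixed points of (1) with threshold $\tilde\theta>0$ and $\|x\|_0<n$ correspond one-to-one to the solutions $\lambda>0$ of $\Theta(\lambda)=\tilde\theta$, through $x=x(\lambda)$.*

*Proof.* The fixed point equations are $A^Tz\in\tilde\theta\,\partial\|x\|_1$ and $(1-\|x\|_0/n)z=y-Ax$. Eliminating $z$ gives the LASSO optimality condition with $\lambda=\tilde\theta(1-\|x\|_0/n)$. The steps are reversible. ∎

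Let $K(\tilde\theta)$ count these fixed points with penalty $\lambda\ge\lambda_0$. Suppose that $|\tilde\theta-\theta|=O(n^{-1/2})$. On $\mathcal G$ we have $\sup_\Lambda|\Theta-\vartheta|\le C\kappa_n^2$. Since $\vartheta'>0$, all counted penalties then lie in
$$\Lambda_n=[\lambda_*-\kappa_n,\lambda_*+\kappa_n].$$

**Lemma 5.** *For such $\tilde\theta$, the total variation distance between the laws of $K(\tilde\theta)$ and $K(\theta)$ is at most $C\sqrt n\,|\tilde\theta-\theta|+o(1)$.*

*Proof.* Let $q=\theta/\tilde\theta$. Multiplying $y$ and $\lambda$ by $q$ preserves the LASSO support. On $\mathcal G$ the corresponding change of cutoff has no effect, so $K(\tilde\theta)$ for $(A,y)$ equals $K(\theta)$ for $(A,qy)$. The Kullback–Leibler divergence between the laws of $(A,qy)$ and $(A,y)$ is
$$\frac n2(q^2-1-\log q^2)+\frac{(q-1)^2\|x_0\|^2}{2\sigma^2}\le Cn(q-1)^2.$$
Apply Pinsker's inequality. ∎

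### B. Location of the Fixed Points

**Proposition 1.** *For each $\epsilon\in(0,1/2)$ and large $n$, there are a deterministic $\lambda_n$ with $|\lambda_n-\lambda_*|\le\kappa_n/2$ and an event $\mathcal E\subset\mathcal G$ with $\mathbb P(\mathcal E)\ge1-\epsilon$, such that*
$$Y(u)=n(1-b)\log\frac{\Theta(\lambda_n+\theta u/n)}\theta$$
*satisfies*
$$\mathbb P\big(\mathcal E,\ Y(u)/u\le\mu/5\big)\le C_\epsilon n/u^2\tag{15}$$
*whenever $u\ne0$ and $\lambda_n+\theta u/n\in\Lambda_n$.*

*Proof.* We first show that $k$ fluctuates by $O(\sqrt n)$. For small $\gamma>0$, put
$$\tilde k(\lambda)=\sum_j\big(1-(\lambda-|a_j^Tr|)/\gamma\big)_+\ \ge k(\lambda).$$
Lemma 2 gives $\mathbb E(\tilde k-k)\le C\gamma n$ at $\lambda_*$. On $\mathcal G$, (4) shows that $\tilde k/n$ is $C/\gamma$-Lipschitz in $\lambda$. We can therefore fix $\gamma$ so that
$$\mathcal E=\mathcal G\cap\{\textstyle\sup_{\Lambda_n}\tilde k\le(1-2\eta)n\}$$
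has probability at least $1-\epsilon$.

For $\lambda\in\Lambda_n$, let $\chi$ be a product of fixed Lipschitz cutoffs of $\|A\|$, $\|w\|/\sqrt n$, $\underline\sigma(A)$ and $\tilde k/n$. Choose them so that $\chi=1$ on $\mathcal E$, and so that $\chi>0$ forces
$$\|A\|\le2C,\quad\|w\|\le3\sigma\sqrt n,\quad\underline\sigma(A)\ge c/2,\quad\tilde k\le(1-\eta)n.$$
Where $\chi>0$, we have $\|x\|=O(\sqrt n)$. There $r$ is a continuous, piecewise smooth function of $(A,w)$, with differential
$$\mathrm dr=P\big(\mathrm dw+\mathrm dA\,(x_0-x)\big)-A_S(A_S^TA_S)^{-1}\mathrm dA_S^T\,r.$$

In the standard Gaussian coordinates $(\sqrt nA,w/\sigma)$, both $r$ and $A^Tr$ thus have Jacobians of norm $O(1)$ there. It follows that $\|\nabla\chi\|\le C_\epsilon/\sqrt n$ and that $\chi\langle w,r\rangle$ is $C_\epsilon\sqrt n$-Lipschitz. By the Gaussian Poincaré inequality and (5),
$$\mathbb E[1_{\mathcal E}(H-h_n)^2]\le C_\epsilon n,\tag{16}$$
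where
$$H(\lambda)=\frac{n\lambda}\theta-n+k(\lambda),\qquad h_n(\lambda)=\frac{n\lambda}\theta-\frac{\mathbb E[\chi\langle w,r\rangle]}{\sigma^2}.$$

Note that $H=(n-k)(\Theta/\theta-1)$. On $\mathcal G$, therefore, $H(\lambda_*\pm\kappa_n/2)/\sqrt n\to\pm\infty$. By (16), the continuous function $h_n$ has a zero $\lambda_n$ between these two points.

Write $\lambda=\lambda_n+\theta u/n$, and split the interval between $\lambda_n$ and $\lambda$ into windows. By Theorem 1 and Remark 1, the increment of $H$ over a window is within $C\sqrt T+o(1)$ of $\mu T$ in $L^1$. The leftover piece contributes $O(T)$ by Lemma 2. Since $T$ is arbitrary,
$$\frac{H(\lambda)-H(\lambda_n)}u\to\mu\quad\text{in }L^1,\text{ uniformly over }|u|\ge\sqrt n.$$
With positive probability, this ratio exceeds $3\mu/4$ while $|H-h_n|\le C_\epsilon\sqrt n$ at both points. Since $h_n$ is deterministic, $h_n(\lambda)/u\ge\mu/2$ for $|u|\ge C_\epsilon\sqrt n$, after enlarging the constant.

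On $\mathcal G$ we have $Y(u)=(1+o(1))H(\lambda)$ uniformly. Chebyshev's inequality and (16) give (15) for these $u$. For smaller $|u|$, the bound is trivial after enlarging $C_\epsilon$. ∎

### C. Non-existence and Non-uniqueness of the Fixed Points

Between knots, $Y$ has slope $\lambda_*/\lambda=1+o(1)$. On $\mathcal G$, its jumps are $\pm1+o(1)$. By Theorem 1, its increments over a window converge to
$$L(u)=u+\mathsf P_+(u)-\mathsf P_-(u),$$
where $\mathsf P_\pm$ are independent Poisson processes with rates $\nu_\pm$. This process can return to zero only at integer times. Its expected number of visits to zero is
$$G=1+\sum_{l\ge1}\mathbb P\big(\mathsf P_-(l)-\mathsf P_+(l)=l\big),$$
which is finite because $\mu>0$. Define
$$p_0=1-\frac1{\mu G},\qquad p_m=\frac1{\mu G^2}\Big(1-\frac1G\Big)^{m-1}\quad(m\ge1).\tag{17}$$

For a path on an interval of length $T$, let $O$ be the smallest closed interval containing its values, $\Delta$ its net increment, and $\mathcal N(v)$ its number of visits to the level $v$. For fixed $m\ge0$, put
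$$\mathrm{Err}=3(|O|-\Delta)+\sup_{\text{intervals }I\subset O}\Big|\int_I\big(1\{\mathcal N(v)=m\}-p_m\big)\,dv\Big|.$$

**Lemma 6.** *For $L$ on $[0,T]$, we have $\mathbb E\,\mathrm{Err}=o(T)$ as $T\to\infty$. Moreover, $p_m>0$ for every $m\ge0$.*

*Proof.* We use the last-visit argument for the range of a random walk [18]. Almost surely $L(u)/u\to\mu$, so each level is visited finitely often. By the Markov property, for $m\ge1$ the process returns to its current level exactly $m-1$ more times with probability $G^{-1}(1-G^{-1})^{m-1}$.

The map $u\mapsto L(u)$ sends the times with this property bijectively onto the levels visited at least $m$ times. It preserves Lebesgue measure because its slope is one. By the ergodic theorem, these levels have density $(\mu G)^{-1}(1-G^{-1})^{m-1}$ in $[0,\infty)$. The levels visited exactly $m$ times thus have density $p_m$, including for $m=0$.

The interval $O$ differs from $[0,\mu T]$ by $o(T)$, and visits after time $T$ affect only $o(T)$ of it. Hence $\mathrm{Err}/T\to0$ almost surely. The bound $\mathrm{Err}\le C(T+\text{number of jumps})$ gives convergence in mean.

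Since $\nu_->0$, we have $G>1$, and so $p_m>0$ for $m\ge1$. For $p_0$, extend $L$ to negative times. Call an upward jump at $u$ *clean* if $L\le L(u-)$ before it and $L\ge L(u)$ after it. Clean jumps occur at rate $\nu_+\mathbb P(\inf_{u\ge0}L(u)\ge0)^2$. This rate is positive, because $\inf_{u\ge0}L(u)$ is finite and a long initial period without jumps has positive probability. Each clean jump skips its own unit interval of levels, so $p_0>0$. ∎

**Theorem 2.** *For every $\lambda_*>0$, every $\lambda_0\in(0,\lambda_*)$ and every $m\ge0$,*
$$\lim_{n\to\infty}\mathbb P(K(\theta)=m)=p_m>0.$$

*Proof.* Fix $\epsilon$, take $Y$ and $\mathcal E$ from Proposition 1, and let $V=\epsilon\sqrt n$. On $\mathcal G$, the number of visits of $Y$ to $v\in[0,V]$ equals $K(\theta e^{v/(n(1-b))})$. By Lemma 5, its law is within $C\epsilon+o(1)$ of the law of $K(\theta)$. It therefore suffices to average over $v$.

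Fix $M>5\epsilon/\mu$ and $T$, and put $U=T\lceil M\sqrt n/T\rceil$. The slope of $Y$ is at most 2. A change of variables and (15) give
$$\mathbb E\Big[1_{\mathcal E}\int_0^V\#\{u:|u|>U,\ Y(u)=v\}\,dv\Big]\le2\int_{|u|>U}\frac{C_\epsilon n}{u^2}\,du\le\frac{4C_\epsilon\sqrt n}M.$$
Also by (15), outside an event of probability $\epsilon+2C_\epsilon/M^2$, the event $\mathcal E$ holds and
$$Y(-U)<0,\qquad Y(U)>V.\tag{18}$$

Split $[-U,U]$ into blocks $[u_i,u_{i+1}]$ of length $T$, with associated quantities $O_i,\Delta_i,\mathcal N_i,\mathrm{Err}_i$. Let
$$e_i(v)=1\{Y(u_{i+1})\ge v\}-1\{Y(u_i)\ge v\}.$$
Then $e_i\le1_{O_i}$ and $\int(1_{O_i}-e_i)\,dv=|O_i|-\Delta_i$. Under (18), $\sum_ie_i=1$ on $[0,V]$. For $v$ in this range,
$$\Big|1\Big\{\sum_i\mathcal N_i=m\Big\}-p_m-\sum_i1_{O_i}\big(1\{\mathcal N_i=m\}-p_m\big)\Big|\le3\sum_i(1_{O_i}-e_i).$$
Indeed, if exactly one $O_i$ contains $v$, the left side vanishes. If $q\ge2$ of them do, it is at most $q+1\le3(q-1)$. Integrating,
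$$\Big|\int_0^V\Big(1\Big\{\sum_i\mathcal N_i(v)=m\Big\}-p_m\Big)dv\Big|\le\sum_i\mathrm{Err}_i .$$

Each $\mathcal N_i$ is a finite sum of indicators of intervals, namely the images of the increasing pieces of $Y$. The quantity $\mathrm{Err}_i$ is continuous in their endpoints and invariant under a common shift. On $\mathcal G$, it is at most $C(T+\text{number of knots in the block})$. By Theorem 1 and Remark 1, $\mathbb E[1_{\mathcal G}\mathrm{Err}_i]$ converges, uniformly in $i$, to the expectation in Lemma 6.

There are $2U/T$ blocks. Collecting the errors,
$$\limsup_{n\to\infty}|\mathbb P(K(\theta)=m)-p_m|\le C\epsilon+\frac{2C_\epsilon}{M^2}+\frac{4C_\epsilon}{\epsilon M}+\frac{2M}\epsilon\cdot\frac{\mathbb E\,\mathrm{Err}}T.$$
Let $T\to\infty$, then $M\to\infty$, and finally $\epsilon\to0$. ∎

## IV. Convergence Analysis of AMP

The update (1) is discontinuous, so a limit of its iterates is not automatically a fixed point. The proof below deals with this.

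**Theorem 3.** *With probability at least $p_0-o(1)$, the following hold simultaneously for all initializations and all positive thresholds $\theta_t\to\theta$.*

*(a) The iterates $x^t$ do not converge to $x(\lambda)$ for any $\lambda\ge\lambda_0$.*

*(b) If $\delta>1$, the iterates $x^t$ do not converge.*

*Proof.* If $\delta>1$, decrease $\lambda_0$ so that $\lambda_0\le\theta(1-1/\delta)$. This does not change $p_0$. We work on the intersection of three events:

- $K(\theta)=0$;
- none of the penalties $\theta(1-m/n)$, $0\le m<n$, is a crossing;
- $\|A^Ty\|_\infty>\theta(1+1/\delta)$.

The second holds almost surely. The third holds with probability tending to one, because (3) shows that the LASSO solution at that penalty is nonzero. By Theorem 2, the intersection has probability $p_0-o(1)$.

Suppose $x^t\to x$. The first equation in (1) gives $\limsup_t\|A^Tz^t\|_\infty\le\theta$. If $x=0$, the second would give $\|A^Ty\|_\infty\le\theta(1+1/\delta)$. Hence some $x_i$ is nonzero, with sign $s$, and $a_i^Tz^t\to s\theta$. The identity
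$$a_i^Tz^t=a_i^T(y-Ax^t)+\frac{\|x^t\|_0}n\,a_i^Tz^{t-1}$$
shows that $\|x^t\|_0$ converges, so it eventually equals an integer $m$. It also gives
$$s\,a_i^T(y-Ax)=\lambda:=\theta(1-m/n).$$

If $x$ is a LASSO solution with penalty at least $\lambda_0$, that penalty must be $\lambda$. If $\delta>1$, then $m\le N$ gives $\lambda\ge\lambda_0$ directly. In both cases $m<n$, so the recursion for $z^t$ is eventually a contraction, and $z^t\to(y-Ax)/(1-m/n)$. Passing to the limit in (1) yields $x=x(\lambda)$.

Since $\lambda$ is not a crossing, every zero coordinate of $x$ has its limiting input strictly below the threshold. That coordinate of $x^t$ is eventually zero. Thus $m=k(\lambda)$ and $\Theta(\lambda)=\theta$, contradicting $K(\theta)=0$. ∎

**Remark 2.** Theorem 3 concerns exact convergence. It is consistent with [4], where the normalized error vanishes in the other order of limits. For $\delta\le1$, it does not exclude convergent runs whose iterates eventually have more than $(1-\lambda_0/\theta)n$ nonzero entries, where $\lambda_0$ is arbitrarily small.

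**Remark 3.** The obstruction depends on how the threshold is set. For the empirical rule $\theta_t=\alpha\|z^t\|/\sqrt n$, the factor $1-k/n$ cancels from the fixed point condition. What remains is the scaled LASSO equation $\lambda=\alpha\|r(\lambda)\|/\sqrt n$ [19]. The function $\|r\|^2/\lambda^2=\|Py\|^2/\lambda^2+\|d\|^2$ is continuous and nonincreasing, and almost surely strictly decreasing where $k<n$. By (3) and Lemma 1, the equation has exactly one solution with probability tending to one.

## V. Numerical Example

We evaluate (10) and (17) for $\delta=1/2$ and $\alpha=1.2$, with 10% of the signal entries nonzero, in the limit of large nonzero amplitude. The values are rounded evaluations of the formulas, not simulations. We obtain
$$b\approx0.61,\quad\nu_+\approx0.10,\quad\nu_-\approx0.76,\quad\mu\approx0.34,\quad G\approx3.1.$$

| Number of fixed points | 0 | 1 | 2 or more |
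|---|---|---|---|
| Limiting probability | 0.05 | 0.31 | 0.64 |

Although the limiting calibration is one-to-one, fewer than a third of large instances have exactly one fixed point near the target penalty.

## VI. Conclusion & Future Work

We determined the limit law of the number of fixed points of AMP for the LASSO with deterministic thresholds. A variable that enters the support as the penalty increases makes the calibration curve jump upward, and these jumps skip the prescribed threshold with probability tending to $p_0>0$. The convergence of AMP to the LASSO therefore does not carry over to fixed dimension, however large. Three questions remain.

1. What is the exact probability of non-convergence? Our $p_0$ is a lower bound, since AMP might also fail when a fixed point exists.
2. For $\delta\le1$, can the runs left open in Remark 2 be excluded under the usual initialization?
3. Does (17) persist for non-Gaussian designs?
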